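\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}

\title{Short proofs for design-based inference\\ on network formation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kasy, Linos, and Mobasseri (2026) derive unbiased estimators, exact tests,
conservative standard errors, and a finite-sample normal approximation for
causal effects in a randomly permuted network. Their normal approximation
rests on the stratified Berry--Esseen theorem of Tian, Yang, and Ding. This
paper gives short proofs of all these results, including that theorem.
Unbiasedness follows from one counting identity. The Berry--Esseen bound
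follows from swapping new hires in pairs and redrawing a few of them. The
argument treats all numbers and sizes of offices at once and gives an explicit
constant. The only result it imports is Esseen's smoothing inequality.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

When a firm assigns new hires to teams by lottery, it also randomizes their
positions in a network. Kasy, Linos, and Mobasseri \cite{KLM}, henceforth KLM,
use such a lottery to measure how initial positions affect later ties. Their
theory consists of five propositions. Two establish that regression estimators
are unbiased. The other three give permutation tests, a bound on the distance
from normality, and standard errors.

This paper proves all five in their original generality. The main
simplification concerns the normal approximation, which is the one deep result
among them. KLM deduce it from Theorem~1 of Tian, Yang, and Ding \cite{TYD}.
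Here that theorem is proved directly, in about two pages.

\paragraph{Sources of difficulty}
There are three obstacles. First, a regression coefficient is a ratio, so an
unbiased numerator does not make it unbiased. Second, the assignments of new
hires in an office are dependent, and the normal approximation must control
this dependence using third moments alone. Third, offices can have any size.
Estimates that delete a few rows and columns from a large array break down in
an office with two or three new hires.

\paragraph{Approach to identification and inference}
The first obstacle disappears on counting. A permutation only rearranges the
treatments within each orbit of edges, so the denominators of the regressions
are constants.

One device handles the other two. Split the new hires of each office into
random pairs. Swapping assignments within pairs generates independent random
signs. A single swap yields an approximate differential equation for the
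characteristic function. All swaps together show that the error in this
equation has Gaussian decay. Both steps use the same coupling, which redraws a
few assignments. No rows or columns are deleted, so small offices need no
separate treatment.

\paragraph{Literature}
For a single office, the Berry--Esseen bound is due to Bolthausen \cite{Bol},
who used Stein's method and induction. Chen and Fang \cite{CF} replaced the
induction by a concentration inequality for sums over subarrays. The proof for
several offices in \cite{TYD} combines a zero-bias coupling, a truncation and
restandardization of the array, and a stratified concentration inequality with
additional work for small strata. The proof below needs none of these steps,
nor any induction.

The closest argument is the Fourier proof for a single office by Roos
\cite{Roos}. The outline used here is his: derive a differential equation from
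transpositions, bound its remainder with Gaussian decay, and apply a smoothing
inequality. He obtains the equation from an identity for permanents, split
into cases by coincidences of indices. He obtains the decay by applying a
permanent inequality from his earlier work to subarrays. Here
Lemma~\ref{lem:resample} replaces the case analysis, and
Lemma~\ref{lem:decay}, which is the main new step, replaces the permanent
inequality. For a single office, the results of \cite{CF} and \cite{Roos} have
better constants, and the latter has a sharper Lindeberg form.

The individual tools are known. Differential equations for characteristic
functions go back to Tikhomirov \cite{Tik}, and exchangeable pairs to Stein
\cite{Stein}. Couplings that redraw a few values of a permutation appear in
\cite{Bol}. Disjoint transpositions are a standard source of independent signs
in anticoncentration; see for instance \cite{HPZ}. Bounding a Laplace transform
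through a coupling and a differential inequality is the method of
\cite{Chat} and \cite{GG}.

The other four propositions rest on classical ideas: inverse probability
weighting \cite{HT}, randomization tests \cite[Chapter 15]{LR}, and
conservative variance estimation \cite{MDR}. I claim only brevity for their
proofs. My comparisons with KLM are based on their main text, as their proof
appendix was not available to me.

\paragraph{Roadmap}
Section~\ref{sec:setup} fixes notation and assumptions.
Section~\ref{sec:estimation} states the results, with propositions numbered as
in KLM. The proofs are in Appendix~\ref{sec:proofs}.

\section{Setup}
\label{sec:setup}

\paragraph{Networks and potential outcomes}
An initial adjacency matrix $A^1$ determines a later one, $A^2=f(A^1)$. The map
$f$ is held fixed in all probabilities and expectations. Each edge $e=(i,j)$ in
a given set $\mathcal E$ has a treatment $D_e=d_e(A^1)\in\mathbb R^k$ and a real
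outcome $Y_e=y_e(A^2)$. Put $p_e(d)=P(D_e=d)$ and $P_e=p_e(D_e)$. For a
permutation $\pi$ of the nodes, write $\pi e=(\pi(i),\pi(j))$, and let $A_\pi$
have entries $A_{\pi(i),\pi(j)}$.

\subsection{Formal assumptions}

The first assumption is in force in Lemma~\ref{lem:count} and in all five
propositions.

\begin{ass}[Design]\label{ass:design}
There is a group $\Pi$ of permutations of the nodes such that:
\begin{enumerate}
\item \textbf{Randomization}: $A^1$ is uniform on an orbit
$\mathcal A=\{A_\pi:\pi\in\Pi\}$.
\item \textbf{Equivariance}: $\pi e\in\mathcal E$ and
$d_e(A_\pi)=d_{\pi e}(A)$ for all $e\in\mathcal E$, $\pi\in\Pi$, and
$A\in\mathcal A$.
\item \textbf{Exclusion}: there are constants $Y_e^d$ with $Y_e=Y_e^{D_e}$.
\end{enumerate}
\end{ass}

\begin{ass}[Full support]\label{ass:support}
All the $D_e$ have the same support $\mathcal D$, and
$M=\sum_{d\in\mathcal D}dd'$ is invertible.
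\end{ass}

\begin{ass}[Offices]\label{ass:offices}
A set $\mathcal I$ of $m$ new hires is partitioned into $N$ offices
$\mathcal I_o$ of sizes $m_o$.
\begin{enumerate}
\item \textbf{Permutations}: $\Pi$ consists of all permutations that preserve
each $\mathcal I_o$ and fix the nodes outside $\mathcal I$.
\item \textbf{Edges}: $\mathcal E=\bigcup_o\mathcal I_o\times\mathcal J_o$,
where each $\mathcal J_o$ is nonempty and disjoint from $\mathcal I$.
\item \textbf{Rank}: for $j\in\mathcal J_o$, the matrix
$M_{oj}=\sum_{d\in\mathcal D_{oj}}dd'$ is invertible, where $\mathcal D_{oj}$ is
the multiset $[D_{ij}:i\in\mathcal I_o]$.
\end{enumerate}
\end{ass}

The subscript $o$ is dropped when there is only one office.

\section{Identification, estimation, and inference}
\label{sec:estimation}

Two general facts drive the results. The first says that treatment
probabilities are the same as treatment frequencies, whichever network is
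drawn.

\begin{lemma}[Counting]\label{lem:count}
Let $Q$ be the orbit of $e\in\mathcal E$ under $\Pi$. For every
$A\in\mathcal A$,
\[
p_e(d)=\frac{\#\{q\in Q:\ d_q(A)=d\}}{|Q|}.
\]
\end{lemma}

The second concerns an arbitrary array and makes no reference to networks.

\begin{theorem}[Stratified Berry--Esseen bound]\label{thm:be}
Let a finite set $\mathcal I$ be partitioned into sets $\mathcal I_o$ of sizes
$m_o$, and let $\pi$ be uniform on the group $\Pi$ of permutations preserving
each of them. For real numbers $a(i,i')$, put
$S=\sum_{i\in\mathcal I}a(i,\pi(i))$, and suppose that $\sigma^2=\Var S>0$. Then
\[
\sup_{x\in\mathbb R}\big|P(S\le E[S]+\sigma x)-\Phi(x)\big|
\le\frac{1000}{\sigma^3}\sum_o\frac1{m_o}\sum_{i,i'\in\mathcal I_o}|a(i,i')|^3.
\]
\end{theorem}

The array need not be centered. Subtracting row and column means within offices
changes $S$ only by a constant, and applying the theorem to the resulting array
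gives Theorem~1 of \cite{TYD}. The value $1000$ has not been optimized.

\subsection{Identification and estimation}

\begin{proposition}[Weighted regression]\label{prop:ipw}
Under Assumption~\ref{ass:support}, the estimator
$\widehat\beta=\argmin_b\sum_{e\in\mathcal E}(Y_e-D_e'b)^2/P_e$ has expectation
\[
\beta=\frac1{|\mathcal E|}\sum_{e\in\mathcal E}M^{-1}
\sum_{d\in\mathcal D}d\,Y_e^d.
\]
\end{proposition}

For an intercept and a binary treatment, the second coordinate of $\beta$ is
the sample average treatment effect. The next result dispenses with full
support.

\begin{proposition}[Within-regression]\label{prop:within}
Let Assumption~\ref{ass:offices} hold with one office. Put
$\widehat\gamma_j=\argmin_c\sum_{i\in\mathcal I}(Y_{ij}-D_{ij}'c)^2$ and
$\widehat\gamma=|\mathcal J|^{-1}\sum_{j\in\mathcal J}\widehat\gamma_j$. Then
$\widehat\gamma$ has expectation
\[
\gamma=\frac1{|\mathcal I||\mathcal J|}\sum_{i\in\mathcal I}\sum_{j\in\mathcal J}
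M_j^{-1}\sum_{d\in\mathcal D_j}d\,Y_{ij}^d.
\]
If $\mathcal D_j=\mathcal D$ as multisets for every $j$, then $\gamma=\beta$.
\end{proposition}

\paragraph{Aggregation}
Under Assumption~\ref{ass:offices}, the estimators are computed office by office
and then averaged:
\[
\widehat\beta=\sum_o\frac{m_o}{m}\widehat\beta_o,\qquad
\widehat\gamma=\sum_o\frac{m_o}{m}\widehat\gamma_o.
\]
From now on $\beta$ and $\gamma$ denote their expectations. These are the
corresponding averages of the estimands above, provided in the case of $\beta$
that each office has full support. The inference results for the aggregates do
not otherwise need full support.

For $i,i'\in\mathcal I_o$, KLM define the arrays
\[
B_{i,i'}=C_o\sum_{j\in\mathcal J_o}\frac{D_{ij}Y_{i'j}}{P_{ij}},\qquad
G_{i,i'}=\frac1{|\mathcal J_o|}\sum_{j\in\mathcal J_o}M_{oj}^{-1}D_{ij}Y_{i'j},
\]
where $C_o$ is the inverse of
$\sum_{i\in\mathcal I_o,\,j\in\mathcal J_o}D_{ij}D_{ij}'/P_{ij}$. Replacing
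$Y_{i'j}$ by $Y_{i'j}^{D_{ij}}$ gives arrays $\tilde B$ and $\tilde G$.

\subsection{Inference}

Fix one coordinate of the estimators and arrays, so that all are real-valued.
Let $\widehat\beta_\pi$ and $\widehat\gamma_\pi$ be the estimators recomputed with
$(D_{\pi e},P_{\pi e})$ in place of $(D_e,P_e)$ and with the outcomes $Y_e$
unchanged.

\begin{proposition}[Randomization test]\label{prop:test}
Suppose that $Y_e^d$ does not depend on $d$, for every $e\in\mathcal E$. Under
Assumption~\ref{ass:support} or~\ref{ass:offices}, the p-value
$p^\beta=|\Pi|^{-1}\#\{\pi\in\Pi:\widehat\beta_\pi\ge\widehat\beta\}$ satisfies
$P(p^\beta\le\alpha)\le\alpha$ for all $\alpha\in[0,1]$. Under
Assumption~\ref{ass:offices}, so does the analogous p-value $p^\gamma$.
\end{proposition}

The last two results allow arbitrary treatment effects.

\begin{proposition}[Normal approximation]\label{prop:normal}
Under Assumption~\ref{ass:offices}, let $(U,H)$ be any of
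\[
(\widehat\beta,\tilde B),\qquad(\widehat\gamma,\tilde G),\qquad
(\widehat\beta_\pi,B),\qquad(\widehat\gamma_\pi,G).
\]
In the last two cases, condition on the data and draw $\pi$ uniformly from
$\Pi$. If $\sigma^2=\Var U>0$, then
\[
\sup_{x\in\mathbb R}\big|P(U\le E[U]+\sigma x)-\Phi(x)\big|
\le\frac{1000}{\sigma^3}\sum_o\frac{m_o^2}{m^3}
\sum_{i,i'\in\mathcal I_o}|H_{i,i'}|^3.
\]
\end{proposition}

\begin{proposition}[Conservative variance]\label{prop:var}
Under Assumption~\ref{ass:offices} with $N\ge2$,
\[
\widehat V_\beta=\frac N{N-1}\sum_o
\Big(\frac{m_o}{m}\widehat\beta_o-\frac{\widehat\beta}{N}\Big)^2
\]
satisfies $E[\widehat V_\beta]\ge\Var\widehat\beta$. The same holds with $\gamma$
in place of $\beta$.
\end{proposition}

\appendix
\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:count}}

A uniform element $\pi$ of a finite group sends any point to a uniform point of
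its orbit. Hence $A^1$ has the law of $A_\pi$, and $D_e$ has the law of
$d_e(A_\pi)=d_{\pi e}(A)$, where $\pi e$ is uniform on $Q$. \qed

\subsection{Proof of Theorem~\ref{thm:be}}

An office of size one adds a constant to $S$, so such offices can be discarded.
Rescale so that $\sigma=1$, and put
\[
W=S-E[S],\qquad
\mu_o^3=\frac1{m_o^2}\sum_{i,i'\in\mathcal I_o}|a(i,i')|^3,\qquad
L=\sum_om_o\mu_o^3.
\]
The goal is to bound the distance from normality by $1000L$.

\paragraph{Pairs and swaps}
Let $\rho,\tau$ be independent and uniform on $\Pi$, and take
$\pi=\tau\rho^{-1}$. This is uniform and independent of $\rho$. Think of each
$s\in\mathcal I$ as a \emph{slot} holding the row $\rho s$ and the column
$\tau s$. Call a random variable \emph{$K$-local} if it is a function of the
contents of the slots in $K$. With $\xi_{s,s'}=a(\rho s,\tau s')$, we have
$S=\sum_s\xi_{s,s}$ and
\begin{equation}\label{eq:norm}
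\|\xi_{s,s'}\|_3=\mu_o\qquad\text{for all }s,s'\in\mathcal I_o,
\text{ equal or not},
\end{equation}
because $(\rho s,\tau s')$ is uniform on $\mathcal I_o^2$.

Fix $\lfloor m_o/2\rfloor$ disjoint pairs of slots in each office. For each such
pair $p=\{s,s'\}$, set
\[
\delta_p=\tfrac12\big(\xi_{s,s}+\xi_{s',s'}-\xi_{s,s'}-\xi_{s',s}\big).
\]
The law of $\delta_p$ depends only on the office. Write $\delta_o$ for one of
these variables in office $o$. By \eqref{eq:norm}, $\|\delta_o\|_3\le2\mu_o$.

The \emph{swap} at $p$ exchanges $\tau s$ and $\tau s'$. It preserves the law of
$(\rho,\tau)$, reverses the sign of $\delta_p$, and leaves $W-\delta_p$ and every
other $\delta_q$ unchanged. Hence, for any function $g$,
\begin{equation}\label{eq:swap}
E[\delta_p\,g(W-\delta_p)]=0.
\end{equation}

Let $S_o$ be the contribution of office $o$ to $S$. The entries of that office
sum to $m_oE[S_o]$. Given $\pi$, the rows $(\rho s,\rho s')$ are a uniform pair
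of distinct elements of $\mathcal I_o$, and $\tau=\pi\rho$. Therefore
\[
E[\delta_o\mid\pi]=\frac{S_o}{m_o}-\frac{m_oE[S_o]-S_o}{m_o(m_o-1)}
=\frac{S_o-E[S_o]}{m_o-1}.
\]
Sum over offices to get the first identity below. For the second, multiply the
first by $W$, take expectations, and use \eqref{eq:swap} with $g(x)=x$:
\begin{equation}\label{eq:regress}
W=\sum_o(m_o-1)E[\delta_o\mid\pi],\qquad
1=\sum_o(m_o-1)E[\delta_o^2].
\end{equation}

\begin{lemma}[Redrawing a few slots]\label{lem:resample}
Fix a set $K$ of slots. There are random $\kappa,\lambda\in\Pi$, jointly
independent of $(\rho,\tau)$, that fix every slot outside
$K^+=K\cup\kappa K\cup\lambda K$ and have the following property. Let a star
denote evaluation at $(\rho\kappa,\tau\lambda)$. For every $K$-local $X$ and
every function $Z$ of $(\rho,\tau)$,
\[
E[XZ]=E[X^*Z^*],\qquad E[X]\,E[Z]=E[X^*Z].
\]
\end{lemma}

\begin{proof}
Let $\kappa$ agree on $K$ with a fresh uniform element of $\Pi$. Complete it by
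mapping $\kappa K\setminus K$ onto $K\setminus\kappa K$ within offices, by any
fixed rule, and fixing the remaining slots. Draw $\lambda$ independently in the
same way. Given $(\kappa,\lambda)$, the pair $(\rho\kappa,\tau\lambda)$ is
uniform on $\Pi^2$, which proves the first identity. Given $(\rho,\tau)$, its
restriction to $K$ is distributed as that of a uniform pair, which proves the
second.
\end{proof}

\begin{lemma}[Gaussian decay]\label{lem:decay}
Let $|t|\le1/(16L)$, and let $X$ be complex-valued and $K$-local with
$|K|\le6$. Then
\[
\big|E[Xe^{\ii tW}]\big|\le e^{1-t^2/128}\,E|X|.
\]
\end{lemma}

\begin{proof}
Put $V=\sum_p\sin^2(t\delta_p)$ and $h(\theta)=E[e^{-\theta V}]$ for
$\theta\ge0$. We have $\sin^2x\ge x^2-|x|^3$: this is trivial for $|x|\ge1$, and
otherwise follows from $|\sin x|\ge|x|-|x|^3/6$. Since
$(m_o-1)/2\le\lfloor m_o/2\rfloor\le m_o/2$, equation \eqref{eq:regress} and
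$E|\delta_o|^3\le8\mu_o^3$ give
\[
E[V]\ge t^2/2-4L|t|^3\ge t^2/4.
\]

Redrawing $r$ slots alters at most $3r$ slots, and so changes $V$ by at most
$3r$. Thus, if $R\ge0$ is local to a set of at most $r$ slots,
Lemma~\ref{lem:resample} gives
\begin{equation}\label{eq:compare}
e^{-3r\theta}E[R]\,h(\theta)\le E[Re^{-\theta V}]\le
e^{3r\theta}E[R]\,h(\theta).
\end{equation}
Apply the lower bound to each term of $V$, with $r=2$. For
$0\le\theta\le1/24$,
\[
-h'(\theta)=E[Ve^{-\theta V}]\ge e^{-1/4}E[V]\,h(\theta)
\ge\tfrac3{16}t^2h(\theta).
\]
As $h(0)=1$, it follows that $h(1/24)\le e^{-t^2/128}$.

Now average $Xe^{\ii tW}$ over all combinations of swaps at the pairs disjoint
from $K$. These swaps leave $X$ unchanged and give the corresponding $\delta_p$
independent signs. Hence
\[
\big|E[Xe^{\ii tW}]\big|\le
E\Big[|X|\prod_{p:\,p\cap K=\emptyset}|\cos(t\delta_p)|\Big]
\le E\big[|X|\,e^{-(V-6)/24}\big],
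\]
because $|\cos x|=(1-\sin^2x)^{1/2}\le e^{-(\sin^2x)/24}$ and at most six pairs
meet $K$. By the upper bound in \eqref{eq:compare} with $r=6$, the right side is
at most $e^{6/24+18/24}E|X|\,h(1/24)$.
\end{proof}

\paragraph{The differential equation}
Let $\varphi(t)=E[e^{\ii tW}]$ and $|t|\le T=1/(16L)$. Fix an office $o$, write
$\delta=\delta_o$, and redraw the two slots of its pair. Put $\Delta=W^*-W$. By
\eqref{eq:swap} and Lemma~\ref{lem:resample},
\begin{align*}
E[\delta e^{\ii tW}]
&=E\big[\delta(1-e^{-\ii t\delta})e^{\ii tW}\big]
=E\big[\delta^*(1-e^{-\ii t\delta^*})e^{\ii t\Delta}e^{\ii tW}\big],\\
E[\delta^2]\,\varphi(t)&=E\big[(\delta^*)^2e^{\ii tW}\big].
\end{align*}
Therefore $E[\delta e^{\ii tW}]-\ii tE[\delta^2]\varphi(t)=E[Xe^{\ii tW}]$, where
\[
X=\delta^*\big(1-e^{-\ii t\delta^*}-\ii t\delta^*\big)e^{\ii t\Delta}
+\ii t(\delta^*)^2\big(e^{\ii t\Delta}-1\big).
\]
Taylor's theorem gives
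$|X|\le t^2\big(|\delta^*|^3/2+(\delta^*)^2|\Delta|\big)$.

Condition on $(\kappa,\lambda)$, which does not affect the law of $(\rho,\tau)$.
Then $K^+$ is a fixed set of at most six slots in office $o$, preserved by
$\kappa$ and $\lambda$, and
\[
\Delta=\sum_{s\in K^+}(\xi_{\kappa s,\lambda s}-\xi_{s,s}).
\]
So $X$ is $K^+$-local. By \eqref{eq:norm}, $\|\Delta\|_3\le12\mu_o$ and
$\|\delta^*\|_3\le2\mu_o$, and H\"older's inequality yields
$E|X|\le(4+48)t^2\mu_o^3$. Apply Lemma~\ref{lem:decay} and average over
$(\kappa,\lambda)$. Since $52e<142$,
\[
\big|E[\delta_oe^{\ii tW}]-\ii tE[\delta_o^2]\varphi(t)\big|
\le142\,\mu_o^3\,t^2e^{-t^2/128}.
\]
Multiply by $m_o-1$ and sum over offices. By \eqref{eq:regress} and
$\varphi'(t)=\ii E[We^{\ii tW}]$,
\[
|\varphi'(t)+t\varphi(t)|\le142\,L\,t^2e^{-t^2/128}.
\]

\paragraph{Smoothing}
Integrate the derivative of $e^{t^2/2}\varphi(t)$. For $|t|\le T$, using
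$u^2\le|t|u$ in the integral,
\[
|\varphi(t)-e^{-t^2/2}|
\le142\,L\,e^{-t^2/2}\int_0^{|t|}u^2e^{63u^2/128}\,du
\le145\,L\,|t|\,e^{-t^2/128}.
\]
In the next display only, $\pi$ is the number $3.14\ldots$ Esseen's inequality
\cite[Section XVI.3, Lemma 2]{Feller} states that, for any $W$ with mean zero
and characteristic function $\varphi$, and any $T>0$,
\[
\sup_x|P(W\le x)-\Phi(x)|\le
\frac1\pi\int_{-T}^{T}\frac{|\varphi(t)-e^{-t^2/2}|}{|t|}\,dt
+\frac{24}{\pi\sqrt{2\pi}\,T}.
\]
With $T=1/(16L)$, the two terms are at most $926L$ and $49L$. \qed

\subsection{Proofs of the propositions}

\begin{proof}[Proof of Proposition~\ref{prop:ipw}]
Apply Lemma~\ref{lem:count} with $A=A^1$. In an orbit $Q$, the edges with a
given treatment $d\in\mathcal D$ have total weight $\sum1/P_e=|Q|$. Hence
$\sum_eD_eD_e'/P_e=|\mathcal E|M$, and the normal equations give
\[
\widehat\beta=\frac1{|\mathcal E|}\sum_{e\in\mathcal E}M^{-1}\frac{D_eY_e}{P_e}.
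\]
By exclusion, $E[D_eY_e/P_e]=\sum_{d\in\mathcal D}d\,Y_e^d$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:within}]
The set $\mathcal I\times\{j\}$ is an orbit. By Lemma~\ref{lem:count}, the
multiset $\mathcal D_j$ is nonrandom and $D_{ij}$ is a uniform draw from it. So
$M_j$ is constant in $\widehat\gamma_j=M_j^{-1}\sum_iD_{ij}Y_{ij}$, and
$E[D_{ij}Y_{ij}]=|\mathcal I|^{-1}\sum_{d\in\mathcal D_j}d\,Y_{ij}^d$. Average
over $j$. When $\mathcal D_j=\mathcal D$ for all $j$, the formulas for $\gamma$
and $\beta$ are identical.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
Under the null, $Y$ is constant, so either estimator is a function $F(A^1)$ of
the initial network through its treatments alone. By equivariance and
$p_{\pi e}=p_e$ (Lemma~\ref{lem:count}), its permuted version is $F(A^1_\pi)$.
For uniform $\pi$, the network $A^1_\pi$ is uniform on $\mathcal A$ given $A^1$.
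The p-value is thus $q(F(A^1))$, where $q(x)=P(F(A^1)\ge x)$. If it can be at
most $\alpha$, let $x_0$ be the least value of $F$ with $q(x_0)\le\alpha$. The
rejection probability is then $P(F(A^1)\ge x_0)=q(x_0)\le\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:normal}]
Each $\mathcal I_o\times\{j\}$ is an orbit. By Lemma~\ref{lem:count}, $p_{ij}$
does not depend on $i\in\mathcal I_o$, and the matrices $M_{oj}$ and $C_o$ are
nonrandom. The latter exists because the matrix being inverted dominates
$\sum_jM_{oj}$.

For the two estimators, evaluate $\tilde B$ and $\tilde G$ at a fixed
$A\in\mathcal A$, and realize $A^1$ as $A_\pi$ with $\pi$ uniform. New hire $i$
then receives the treatments that $\pi(i)$ has in $A$, and the corresponding
potential outcomes of $i$ are realized. For the two permuted statistics, $i$
receives the observed treatments of $\pi(i)$ and keeps the observed outcomes. In
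all four cases the normal equations give
\begin{equation}\label{eq:linear}
U=\sum_o\frac{m_o}{m}\sum_{i\in\mathcal I_o}H_{\pi(i),i}.
\end{equation}
Apply Theorem~\ref{thm:be} with $a(i,i')=(m_o/m)H_{i',i}$ on $\mathcal I_o^2$.
Changing $A$ only permutes the rows of $\tilde B$ and $\tilde G$ within offices,
so the bound has the same value at the observed network.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
The variables $X_o=(m_o/m)\widehat\beta_o$ are the office terms in
\eqref{eq:linear}. They are independent, because the restrictions of $\pi$ to
the offices are. Since
$\widehat V_\beta=(N-1)^{-1}\sum_{o<o'}(X_o-X_{o'})^2$,
\[
E[\widehat V_\beta]\ge\frac1{N-1}\sum_{o<o'}(\Var X_o+\Var X_{o'})
=\sum_o\Var X_o=\Var\widehat\beta.
\]
The argument for $\widehat\gamma$ is the same.
\end{proof}

\end{document}
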